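# Testing entanglement depth $w$ of pure states to constant precision takes $n^{1-1/w+o(1)}$ copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure state of $n$ parties has entanglement depth at most $w$ if it factorises over some partition into blocks of at most $w$ parties. We study how many copies are needed to distinguish such states from pure states that are $\epsilon$-far from all of them in trace distance, where $0<\epsilon\le\frac12$. For every fixed $w\ge2$ and large $n$, we show that $\Omega(n^{1-1/w}/\epsilon^2)$ copies are necessary, already for qubits. We also show that $O(n^{1-1/w}\log n/\epsilon^2)$ copies suffice with collective measurements, in any local dimension. For $w=2$, swap tests achieve the optimal $\Theta(\sqrt n/\epsilon^2)$. For fixed $\epsilon$, the answer is $n^{1-1/w+o(1)}$ throughout the range $1\le w\le n-1$, whose endpoints are multipartite and bipartite productness.

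**Contents.** 1 Introduction · 2 Results · 3 Concluding Remarks · References · A Additional Proofs

## 1 Introduction

A standard way to quantify entanglement in a large system is to ask how many parties are entangled with one another. This number is the *entanglement depth* [SM01, GTB05]. It is a common benchmark in many-body experiments, and it limits the precision that a state can provide in metrology [Tót12]. Depth is usually certified by witnesses adapted to a particular family of states. Here we ask what it costs to test the depth of an arbitrary pure state.

We work in the property testing model. An *$\epsilon$-tester* receives copies of an unknown pure state. It must accept with probability at least $\frac23$ if the state has the property, and reject with probability at least $\frac23$ if the state is at trace distance at least $\epsilon$ from every state with the property.

> **Definition 1.** A pure state $\psi$ of $n$ parties has *depth at most $w$* if $\psi=\bigotimes_B\psi_B$ for some partition of the parties into blocks $B$ of size at most $w$.

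The two extreme cases have been studied closely. Depth $1$ is multipartite productness, which Harrow and Montanaro [HM13] showed to be testable with $O(1/\epsilon^2)$ copies. Sharper analyses of their test appear in [SW22, BJW26]. Depth at most $n-1$ is bipartite productness. For this property $O(n/\epsilon^2)$ copies suffice [HLM17], and Jones and Montanaro [JM24] proved that $\Omega(n/\log n)$ are necessary for qubits and any fixed $0<\epsilon\le\frac12$.

Their separation leaves open where the difficulty sets in. For fixed $w\geq2$, padding their construction gives no lower bound that grows with $n$, while applying the method of [HLM17] to all partitions costs $O(n\log n/\epsilon^2)$ copies. Hidden cut algorithms [BGW24, HEC25, LCEB26] recover the partition from $O(n/\epsilon^2)$ copies, under a promise that every factor is far from factorising further. We know of no earlier sublinear tester or growing lower bound for any fixed $w\ge2$. Our main result supplies both, with matching exponents.

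> **Theorem 2.** Fix $w\ge2$. Let $n$ be sufficiently large in terms of $w$, and let $0<\epsilon\le\frac12$.
>
> 1. Every $\epsilon$-tester for depth at most $w$ uses $\Omega(n^{1-1/w}/\epsilon^2)$ copies, even if the parties are qubits.
> 2. For any finite local dimensions, there is an $\epsilon$-tester using $O(n^{1-1/w}\log n/\epsilon^2)$ copies and collective measurements.
> 3. For $w=2$, there is an $\epsilon$-tester using $O(\sqrt n/\epsilon^2)$ copies. It needs only swap tests and polynomial-time classical processing, and it has perfect completeness.
>
> The implied constants depend only on $w$.

The same exponent is correct when $w$ grows with $n$.

> **Theorem 3.** Fix $0<\epsilon\le\frac12$. The optimal number of copies for $\epsilon$-testing whether a pure state of $n$ qubits has depth at most $w$ is $n^{1-1/w+o(1)}$, uniformly over $1\le w\le n-1$.

We mention two consequences. First, the constant cost of the product test is lost immediately. Allowing the parties to be paired in an unknown way raises it to $\sqrt n$, and every further fixed depth is polynomially harder than the last. Productness over a known partition, by comparison, always costs $O(1/\epsilon^2)$ copies.

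Second, even a crude estimate of the depth is expensive. For every $\gamma>0$ there are constants $w_0$ and $b>0$ such that $\Omega(n^{1-\gamma}/\epsilon^2)$ copies are needed to distinguish depth at most $w_0$ from being $\epsilon$-far from depth at most $bn$. This is Lemma 5(ii) below.

The lower bounds combine two known ideas. One is to use many gadgets, each carrying entanglement of order $\epsilon^2/n$, as Soleimanifar and Wright [SW22] did for matrix product states. The other is moment matching, which yields the same exponent for testing star-freeness of directed graphs [HS12, PW23].

Most of our effort goes into the upper bound for $w\ge3$. For a state far from depth $w$, the argument has four steps.

1. Local measurements reduce the problem to one in which the parties form small groups with nearly pure marginals.
2. An $\Omega(\epsilon^2)$ fraction of the measurement outcomes can be completed, by a vector on at most $w-1$ further copies, to a certificate that rules out every possible block of some party (Lemma 10).
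3. Each certificate can be converted into a vector that almost completely violates the permutation symmetry of each such block (Lemma 11).
4. An average of $n^{1-1/w}$ of these vectors has bounded norm and unit inner product with the input. This forces the tester to reject with constant probability.

### 1.1 Mathematical Preliminaries

We often write vectors without kets. The trace distance between pure states is $\sqrt{1-|\langle\psi|\psi'\rangle|^2}$. The largest squared overlap of $\psi$ with a state that is product across $S:S^c$ equals $\lambda_{\max}(S)$, the top eigenvalue of its marginal on $S$.

For $p\ge2$, let $T_j$ cyclically shift $p$ copies of party $j$. The *shift measurement* measures all the $T_j$ on $\psi^{\otimes p}$. We record the eigenvalue $e^{2\pi\mathrm i x_j/p}$ as $x_j\in\mathbb Z_p$, denote the distribution of $x$ by $\mu$, and put $x(B)=\sum_{j\in B}x_j$. If $\psi$ is product across $B:B^c$, then $x(B)=0$ with certainty. For $p=2$ this measurement is a swap test on every party.

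The *cells* of a family $\mathcal C$ of subsets are the classes of parties that no member of $\mathcal C$ separates. Let $d(\mathcal C)$ be the squared trace distance from $\psi$ to the nearest state that is product over these cells. We use the following extension of the soundness of the product test, proved in Appendix A.1.

> **Fact 4.** For each $p\ge2$ there is $c_p>0$ such that, for every $\psi$ and every family $\mathcal C$,
> $$\mu\{x:\ x(C)\ne0\text{ for some }C\in\mathcal C\}\ge c_p\,d(\mathcal C).$$

Finally, on several copies of the whole system, $\Pi_B$ denotes the projector onto vectors invariant under all permutations of the copies of subsystem $B$.

## 2 Results

Both theorems follow from three lemmas. Throughout, $0<\epsilon\le\frac12$.

> **Lemma 5.** The following hold for $n$ qubits, when $n$ is sufficiently large.
>
> (i) For fixed $w\ge2$, testing depth at most $w$ requires $\Omega(n^{1-1/w}/\epsilon^2)$ copies.
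>
> (ii) For fixed $r\ge2$ there are $w_0$ and $b>0$ such that distinguishing depth at most $w_0$ from being $\epsilon$-far from depth at most $bn$ requires $\Omega(n^{1-1/r}/\epsilon^2)$ copies.

> **Lemma 6.** Swap tests and polynomial-time classical processing give $\epsilon$-testers with perfect completeness that use $O(n/\epsilon^2)$ copies for any $w$, and $O(\sqrt n/\epsilon^2)$ copies for $w=2$. The constants are absolute.

> **Lemma 7.** For fixed $w\ge3$ there is an $\epsilon$-tester using $O(n^{1-1/w}\log n/\epsilon^2)$ copies.

The proof of Lemma 7 rests on Lemmas 10 and 11. The supporting Facts 4, 8 and 12 are proved in the appendix.

### 2.1 Proof of Main Results

Theorem 2 is the combination of Lemmas 5(i), 6 and 7.

For Theorem 3, fix $r\geq 2$ and take $w_0\ge r$ and $b$ from Lemma 5(ii). The finitely many depths $w<w_0$ are covered by Theorem 2 and [HM13]. For $w\ge w_0$, Lemma 6 gives the upper bound $O(n)$.

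For $w_0\le w\le bn$, Lemma 5(ii) gives the lower bound $\Omega(n^{1-1/r})$. For $w>bn$, apply the bound of [JM24] to $w+1$ qubits and put the remaining qubits in $|0\rangle$. This padding preserves the distance from depth at most $w$, because projecting a party onto $|0\rangle$ cannot increase depth. It gives the lower bound $\Omega(n/\log n)$.

The exponent is therefore within $1/r+o(1)$ of $1-1/w$ for all $w$. Since $r$ was arbitrary, the theorem follows. ∎

### 2.2 Proof of Lemma 5

Take $g$ groups of $r$ qubits, and let $\delta\le\frac12$. A qubit is *off* if it is in state $|0\rangle$. It is *on* if it is in state $\sqrt{1-\delta}\,|0\rangle+e^{\mathrm i\vartheta}\sqrt\delta\,|1\rangle$, with an independent uniform phase $\vartheta$. In the *odd ensemble*, each group independently has a uniformly random odd-sized set of off qubits. The *even ensemble* uses even-sized sets.

Let $\sigma_{\rm on}$ and $\sigma_{\rm off}$ be the average states of $k$ copies of one qubit. Averaging the phase makes $\sigma_{\rm on}$ block diagonal in Hamming weight, so
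$$\|\sigma_{\rm on}-\sigma_{\rm off}\|_1=2\big(1-(1-\delta)^k\big)\le2k\delta .$$
On one group, the two ensembles differ by $2^{1-r}(\sigma_{\rm on}-\sigma_{\rm off})^{\otimes r}$. Their $k$-copy averages are therefore within trace distance $g(k\delta)^r$.

We will apply a fixed isometry after which odd states must be accepted, while even states must be rejected with probability at least $\frac56$ over the ensemble. A tester then needs $g(k\delta)^r\ge\frac16$. If $g=\Theta(n)$ and $\delta=\Theta(\epsilon^2/n)$, this gives $k=\Omega(n^{1-1/r}/\epsilon^2)$. Unused qubits are left in $|0\rangle$.

**Part (i).** Take $r=w$ and $g=\lfloor n/(w+1)\rfloor$. Compute the parity of each group into one extra qubit, forming a gadget of $w+1$ qubits. An off qubit remains unentangled, so odd states have depth at most $w$.

In the even ensemble, with probability at least $\frac56$, at least $2^{-w}g$ gadgets have no off qubit. Suppose a bipartition splits such a gadget, with $l\ge1$ qubits on the side not containing the parity qubit. The gadget then has
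$$\lambda_{\max}=\tfrac12\big(1+(1-2\delta)^l\big)\le1-\delta .$$
Given any partition into blocks of size at most $w$, assign the blocks to two sides at random. Each gadget is split with probability at least $\frac12$, so some assignment splits at least $2^{-w-1}g$ of the gadgets above. Since $\lambda_{\max}$ is multiplicative, every state that is product over the partition has squared overlap at most $\exp(-2^{-w-1}g\delta)$ with ours. For $\delta=2^{w+2}\epsilon^2/g$ this is at most $1-\epsilon^2$.

**Part (ii).** Take a bounded-degree multigraph on $N$ vertices in which every *balanced* cut, meaning one with at least $N/3$ vertices on each side, has at least $2^{r+3}N$ edges. An expander with repeated edges will do.

Subdivide each edge into a path of $r$ links, and place one group of qubits on the links of each path. At every vertex, old or new, add a qubit holding the parity of the incident links. We can take $N=\Theta(n)$. In an odd state every path has an off link, so the depth is bounded by a constant $w_0$.

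In an even state each path is entirely on with probability $2^{1-r}$. By the Chernoff and union bounds, with probability $1-o(1)$ every balanced cut is crossed by at least $N$ such paths.

Any partition into blocks of size at most $N/3$ can be coarsened to a bipartition that is balanced on the original vertices. There are then $\Omega(N)$ vertex-disjoint on links whose endpoints lie on opposite sides. Measure all other links in the computational basis, and correct the parities by local bit flips. Each chosen link is left, with its endpoints, in the state $\sqrt{1-\delta}\,|000\rangle+e^{\mathrm i\vartheta}\sqrt\delta\,|111\rangle$.

A deterministic conversion by local operations and classical communication cannot decrease $\lambda_{\max}$ [Nie99]. The original state therefore had $\lambda_{\max}\le(1-\delta)^{\Omega(N)}$, which is at most $1-\epsilon^2$ for a suitable $\delta=\Theta(\epsilon^2/n)$. ∎

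### 2.3 Proof of Lemma 6

Use the shift measurement with $p=2$, and set $\eta=c_2\epsilon^2$.

**Any $w$.** Draw $O(n/\eta)$ outcomes, and let $\mathcal C$ consist of the sets $B$ with $x(B)=0$ for all of them. Accept if every cell of $\mathcal C$ has size at most $w$. The cells can be found by linear algebra. If the depth is at most $w$, the true blocks belong to $\mathcal C$ and we accept.

As long as the span of the outcomes has $\mu$-measure at most $1-\eta$, each new outcome enlarges it with probability at least $\eta$. So with probability at least $\frac23$ the final span has measure greater than $1-\eta$. Fact 4 then gives $d(\mathcal C)<\epsilon^2$, and an $\epsilon$-far state is rejected.

**Depth two.** Draw $2k$ outcomes, where $k=\lceil C\sqrt n/\eta\rceil$ for a large constant $C$. Reject if two of them satisfy $x\cdot x'=1$ modulo $2$. For a state of depth at most two, every outcome vanishes on the singleton blocks and is constant on each pair. Such a state is never rejected.

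Now let $\psi$ be $\epsilon$-far. Let $W$ be the span of the outcomes seen so far, and put $b=\mu\{x':x'\notin W^\perp\}$. Call $x$ *useful* if adding it to $W$ increases $b$ by at least $\eta/4n$. We claim that, while $b\le\eta/4$, useful outcomes have measure at least $\eta/4$.

Suppose not. Let $\mathcal C$ consist of the supports of all outcomes that are not useful, together with all pairs $\{i,j\}$ such that $x_i=x_j$ for every such outcome. No cell contains three parties $i,j,l$, since $\{i,l\}$ would belong to $\mathcal C$ and separate $i$ from $j$. Hence $d(\mathcal C)\ge\epsilon^2$.

Choose at most $n$ non-useful outcomes that span all the others. If $x'(C)\ne0$ for some $C\in\mathcal C$, then at least one of the following holds:

- $x'\notin W^\perp$;
- $x'\in W^\perp$, and $x'$ has odd inner product with one of the chosen outcomes;
- $x'$ is useful.

Each event has probability at most $\eta/4$. This contradicts Fact 4 and proves the claim.

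After $k$ outcomes we therefore have $b\ge\min\{\eta/4,\ k\eta^2/32n\}\ge3/k$ with probability at least $0.9$. In that case the remaining $k$ outcomes cause rejection with probability at least $1-e^{-3}$. ∎

### 2.4 Proof of Lemma 7

Set
$$r=w-1,\qquad L=n^{1/w},\qquad \tau=c\,\epsilon^2/L^r,$$
where $0<c<1$ is sufficiently small in terms of $w$. Then
$$n\tau=c\epsilon^2L,\qquad L^r\tau=c\epsilon^2,\qquad n\tau^2\le c^2\epsilon^2. \tag{1}$$
From now on, $\lesssim$ hides constants that depend only on $w$. In particular they do not depend on $c$.

**The tester.** Let $\theta=n^{-C_1}$ for a large constant $C_1$.

1. Draw $O(\tau^{-1}\log n)$ outcomes of the shift measurement with $p=r$. A set $B$ of at most $w$ parties *survives* if $x(B)=0$ for all of them.
2. Take $k=O(\tau^{-1}\log n)$ fresh copies. For each party $j$, let $\Lambda_j$ be the sum of $\Pi_B$ over surviving sets $B\ni j$. Let $F_j$ be the spectral projector of $\Lambda_j$ for the interval $[0,\theta]$. Measure $\sum_jF_j$, and reject if the result exceeds $\sqrt\theta$.

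Thresholding a sum of projectors is in the spirit of the quantum OR test of [HLM17]. Write $\Psi=\psi^{\otimes k}$.

If $\psi$ has depth at most $w$, the true block $B$ of $j$ survives and $\Pi_B\Psi=\Psi$. Thus
$$\langle\Psi|F_j|\Psi\rangle\le\|\Pi_BF_j\Pi_B\|=\|F_j\Pi_BF_j\|\le\theta .$$
By Markov's inequality, the rejection probability is at most $n\sqrt\theta$.

It remains to show that every $\epsilon$-far state is rejected with probability $\Omega(1)$, independently of $C_1$. A constant number of repetitions then gives an $\epsilon$-tester. Fix such a state $\psi$. Everything defined below belongs to the analysis and may depend on $\psi$.

**Atoms.** Call a set $B$ of at most $w$ parties *light* if $\mu\{x(B)\ne0\}\le c_r\tau/w$. With probability at least $0.9$, only light sets survive. If some party $j$ lies in no light set, then on this event $F_j$ is the identity and we reject. So assume that the light sets cover all parties.

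Call the cells of the family of light sets *atoms*. Each atom is already a cell of some $w$ or fewer light sets: one that contains it, and one to separate it from each other party of that set. By Fact 4, each atom $j$ has a state $|0\rangle$ such that
$$\|\nu_j\psi\|^2\le\tau,\qquad\text{where }\nu_j=1-|0\rangle\langle0|_j .$$

We now treat atoms as the subsystems. An outcome $x$ records only the values $x(j)$ on atoms, $P_x$ is the corresponding projector, and $|x|$ counts the atoms with $x(j)\neq0$. Define
$$N=\sum_j\nu_j,\qquad E=e^{-N/L},\qquad \phi=E\psi .$$
The filter $E$ suppresses components in which many atoms are excited, that is, orthogonal to $|0\rangle$. The event $x(j)\ne0$ requires $j$ to be excited in one of the $r$ copies. So (1) gives
$$1-\|\phi\|^2\le2c\epsilon^2,\qquad \mu\{|x|>L\}\le rc\epsilon^2. \tag{2}$$

**Coefficients.** Complete each $|0\rangle$ to an orthonormal basis. A *configuration* $I$ assigns a nonzero basis label $I_j$ to each atom of a set $\operatorname{supp}I$, whose size is written $|I|$. Configurations index a basis of the single-copy space $\mathcal H$. Put
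$$z^I=\prod_{j\in\operatorname{supp}I}|I_j\rangle\langle0|_j,\qquad \partial^I=(z^I)^\dagger .$$
Let $\mathcal I_i$ consist of the configurations with $i\in\operatorname{supp}I$ and $|I|\le w$. For a set of atoms $B\ni i$, let
$$V_i(B)=\operatorname{span}\{z^I\phi:\ I\in\mathcal I_i,\ \operatorname{supp}I\subseteq B\}.$$

If $B$ had at most $w$ atoms and $\psi$ factorised across $B:B^c$, then $\nu_i\phi$ would lie in $V_i(B)$. This observation is familiar from coupled cluster theory [CK60]. The next fact provides stable coordinates in which to measure the failure of this relation.

> **Fact 8.** For each atom $i$ there are a linear map $t:\nu_i\mathcal H\to\ell^2(\mathcal I_i)$ with $\|t\|\lesssim1$, and vectors $e_I$ that $t$ maps to the standard basis, with the following properties.
>
> (a) $V_i(B)=\operatorname{span}\{e_I:\operatorname{supp}I\subseteq B\}$. If $B$ has $O(1)$ atoms, then $\sum_{\operatorname{supp}I\subseteq B}\alpha_Ie_I=Q\phi$, where $Q$ is a linear combination of the corresponding $z^I$ and $\|Q\|\lesssim\|\alpha\|$.
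>
> (b) $\sum_{I\in\mathcal I_i}L^{|I|-w}|f_I|^2\lesssim\big\|\sum_{I\in\mathcal I_i}f_Iz^I\phi\big\|^2$ for all coefficients $f_I$.
>
> (c) Let $X\not\ni i$ be a set of at most $L$ atoms. Let $\mathcal W_X$ be the sum of the spaces $V_i(B)^{\otimes r}$ over sets $B\ni i$ of at most $w$ atoms that meet $X$. Every $y\in\mathcal W_X$ satisfies $\|y\|\lesssim\sum_{a=1}^r\|t^{(a)}y\|$, where $t^{(a)}$ applies $t$ to factor $a$.

Put $u_i=\nu_i\phi$. For a set of atoms $U\not\ni i$, let $s_i(U)$ be the sum of $|t(u_i)_I|^2$ over those $I$ whose support meets $U$. Let $\Gamma_i$ consist of the $r^2$ atoms $j\neq i$ with the largest $s_i(\{j\})$, or of all other atoms if there are fewer.

For $A\subseteq\Gamma_i$, let $Q_{i,A}$ be the operator given by Fact 8(a) for $B=A\cup\{i\}$ and $\alpha=t(u_i)$. It satisfies $\|Q_{i,A}\|^2\lesssim\tau$. Define
$$v_i=u_i-Q_{i,\Gamma_i}\phi,\qquad \kappa_i=\|v_i\|^2 .$$
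Thus $v_i$ is the part of the excitation of $i$ that its strongest partners do not account for.

> **Definition 9.** Let $0\le s\le r$. A *certificate* with *markers* $i_1,\dots,i_s$ and *rates* $\kappa^{(1)},\dots,\kappa^{(s)}>0$ is a vector $\chi\in\bigotimes_a\nu_{i_a}\mathcal H$ with $\langle\phi^{\otimes s}|\chi\rangle=1$ and the following property. For every set $S$ of factors, contracting the factors outside $S$ with $\langle\phi|$ leaves a vector of squared norm $\lesssim\prod_{a\in S}1/\kappa^{(a)}$.
>
> The certificate *excludes* a set of atoms $B$ if it is orthogonal to $\bigotimes_aV_a$, where $V_a=V_{i_a}(B)$ if $i_a\in B$, and $V_a=\nu_{i_a}\mathcal H$ otherwise.

> **Lemma 10.** There is a randomised rule that, given $x\sim\mu$, outputs with probability $\gtrsim\epsilon^2$ an atom (the *root*) and a certificate, such that:
>
> (a) The certificate excludes every union of atoms $B$ that contains the root, has at most $w$ parties and satisfies $x(B)=0$.
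>
> (b) A factor with marker $i$ has rate $\kappa\ge\kappa_i$, and $\kappa\gtrsim\epsilon^2/n$.
>
> (c) Only $O(1)$ different rates occur with each marker. The probability of outputting a certificate whose $a$-th factor has marker $i$ and rate $\kappa$ is $\lesssim\kappa$.

> **Lemma 11.** Let $\zeta=(\epsilon/n)^{C_2}$ for any constant $C_2$. There are $m=O(\tau^{-1}\log n)$ and linear maps
> $$\mathcal L_i=|\psi^{\otimes m}\rangle\langle\phi|+\mathcal A_i+\mathcal B_i:\ \nu_i\mathcal H\to\mathcal H^{\otimes m},$$
> where the ranges of $\mathcal A_i$ and $\mathcal B_i$ are orthogonal to $\psi^{\otimes m}$, such that:
>
> (a) $\|\mathcal A_i\|^2\lesssim\kappa_i+\tau^2$ and $\|\mathcal B_i\|^2\lesssim\tau$.
>
> (b) $\|\sum_i\mathcal B_iy_i\|^2\lesssim L\tau\sum_i\|y_i\|^2$ for all $y_i\in\nu_i\mathcal H$.
>
> (c) $\|\Pi_B\mathcal L_iy\|\le\zeta\|y\|$ whenever $B\ni i$ has at most $w$ atoms and $y\perp V_i(B)$.
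>
> Only the constant in $m$ depends on $C_2$.

**Lifted certificates are rejected.** Take $k=rm$, viewed as $r$ batches of $m$ copies. For an output $\chi$ of the rule, let $\Phi_\chi=(\bigotimes_a\mathcal L_{i_a})\chi$, with unused batches filled by copies of $\psi$. Then $\langle\Psi|\Phi_\chi\rangle=1$.

Expand each $\mathcal L_{i_a}$ into its three summands. By (1) and Lemma 10(b), we have $\kappa_{i_a}+\tau^2\lesssim\kappa^{(a)}$ and $\tau/\kappa^{(a)}\lesssim L$. A term that uses $\mathcal B$ in exactly the positions $S$ therefore has squared norm
$$\lesssim\prod_{a\in S}\frac{\tau}{\kappa^{(a)}}\lesssim L^{|S|}. \tag{3}$$
In particular, $\|\Phi_\chi\|^2\lesssim L^r$.

Suppose that $\chi$ comes from one of the outcomes of step 1, and that only light sets survive. Let $j$ be a party in the root. Every surviving $B\ni j$ is a union of atoms, so $\chi$ excludes it.

Consequently $\chi$ is a sum of at most $r$ orthogonal vectors, each lying in $V_{i_a}(B)^\perp$ in some factor $a$ with $i_a\in B$. The projector $\Pi_B$ on $k$ copies is dominated by the product of the projectors $\Pi_B$ on the batches. Lemma 11(c) thus gives
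$$\|\Pi_B\Phi_\chi\|\lesssim\zeta\|\chi\|\lesssim\zeta\,(n/\epsilon^2)^{r/2}.$$

Let $P_{\rm acc}$ be the accepting projector of step 2. We have $\|P_{\rm acc}F_j\|\le\theta^{1/4}$ and $1-F_j\le\Lambda_j/\theta$. Choosing first $C_1$ and then $C_2$ large enough, we obtain
$$\|P_{\rm acc}\Phi_\chi\|\le\theta^{1/4}\|\Phi_\chi\|+\theta^{-1/2}\langle\Phi_\chi|\Lambda_j|\Phi_\chi\rangle^{1/2}\le\tfrac12 . \tag{4}$$

**Averaging.** Let $\mathbb E$ denote expectation conditioned on the rule producing an output. We claim that $\|\mathbb E\Phi_\chi\|\lesssim1$.

Consider each of the at most $3^r$ types of term separately. Terms without a $\mathcal B$ are bounded by (3). A term with $\mathcal B$ in position $a$ has the form $\mathcal B_{i_a}\Phi'$, where $\|\Phi'\|^2\lesssim L^{r-1}/\kappa^{(a)}$.

Let $q(i,\kappa)$ be the conditional probability of marker $i$ and rate $\kappa$ in position $a$. These probabilities sum to at most one, and $q(i,\kappa)\lesssim\kappa/\epsilon^2$. By Lemmas 10(c) and 11(b), the mean of the term has squared norm
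$$\lesssim L\tau\sum_{i,\kappa}q(i,\kappa)^2\,\frac{L^{r-1}}{\kappa}\lesssim\frac{L^r\tau}{\epsilon^2}\le1 .$$
This proves the claim.

Apply the rule independently to every outcome of step 1. With probability at least $0.9$ there are at least $\lceil L^r\rceil$ outputs. Let $\Phi$ be the average of $\Phi_\chi$ over the first $\lceil L^r\rceil$ of them. These are independent and identically distributed, so
$$\mathbb E\|\Phi\|^2\le\|\mathbb E\Phi_\chi\|^2+L^{-r}\,\mathbb E\|\Phi_\chi\|^2\lesssim1 .$$

By Markov's inequality and (4), with probability at least $0.7$ we have $\|\Phi\|\lesssim1$, $\langle\Psi|\Phi\rangle=1$ and $\|P_{\rm acc}\Phi\|\le\frac12$. On this event,
$$\|(1-P_{\rm acc})\Psi\|\ge\frac{|\langle\Psi|(1-P_{\rm acc})|\Phi\rangle|}{\|\Phi\|}\ge\frac1{2\|\Phi\|}\gtrsim1 .$$
So $\psi$ is rejected with constant probability. ∎

### 2.5 Proof of Lemma 10

Suppose $s_i(U)>0$, and let $1_U$ project $\ell^2(\mathcal I_i)$ onto the configurations that meet $U$. By Fact 8(a),
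$$\chi_{i,U}=\frac{t^\dagger1_U\,t(u_i)}{s_i(U)}$$
is a one-factor certificate with marker $i$ and rate $s_i(U)$. It excludes every $B\ni i$ that is disjoint from $U$. A tensor product of certificates excludes whatever any of its factors excludes.

We construct two kinds of certificate, which we call stars and trees. We then show that together they account for enough outcomes.

**Stars.** Say that the star at $i$ *applies* to $x$ if $x(i)\ne0$ and $|x|\le L$. Suppose this holds and $\kappa_i>0$. We construct a certificate satisfying (a) with root $i$, whose $r$ factors all have marker $i$ and rate $\kappa_i$.

Let $\sigma=\|t(v_i)\|^2$. This is the value of $s_i$ on the complement of $\Gamma_i\cup\{i\}$. Let $\gamma>0$ be a small constant.

*Case 1: $\sigma\ge\gamma\kappa_i$.* Colour each atom $j$ by $x(j)\in\mathbb Z_r$. We find disjoint sets $U_1,\dots,U_r$, all of a single colour, with $s_i(U_a)\ge\sigma/2r^3$.

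If every $j\in\Gamma_i$ has $s_i(\{j\})\ge\sigma/2r^2$, take $r$ singletons of the same colour from $\Gamma_i$. Otherwise every atom outside $\Gamma_i\cup\{i\}$ has $s_i(\{j\})<\sigma/2r^2$, and these values sum to at least $\sigma/r$ over some colour. Split that colour class greedily into $r$ sets, each with sum at least $\sigma/2r^2$. This suffices because $s_i(U)\ge\frac1r\sum_{j\in U}s_i(\{j\})$.

Take $\chi=\bigotimes_a\chi_{i,U_a}$. A set $B\ni i$ of at most $w$ atoms that is not excluded consists of $i$ and one atom from each $U_a$. The $r$ equal colours sum to zero, so $x(B)=x(i)\ne0$, as required.

*Case 2: $\sigma<\gamma\kappa_i$.* Let $X=\{j\ne i:x(j)\ne0\}$. Write $v_i^{\otimes r}=y+y'$ with $y\in\mathcal W_X$ and $y'\perp\mathcal W_X$. Fact 8(c) gives
$$\|v_i\|^r\le\|y\|+\|y'\|\lesssim\sqrt\sigma\,\|v_i\|^{r-1}+\|y'\| .$$
For small $\gamma$ it follows that $\|y'\|\gtrsim\|v_i\|^r$.

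Define $R$ by $Rv=v-\sum_{\operatorname{supp}I\subseteq\Gamma_i\cup\{i\}}t(v)_I\,e_I$. This map has norm $O(1)$, sends $u_i$ to $v_i$, and maps each $V_i(B)$ into itself. Take
$$\chi=(R^\dagger)^{\otimes r}y'/\|y'\|^2 .$$
Contracting a factor of $\chi$ with $\langle\phi|$ amounts to contracting that factor of $y'$ with $\langle v_i|$. This gives the normalisation and the norm bounds of Definition 9. Moreover $\chi\perp\mathcal W_X$. Every $B\ni i$ with $x(B)=0$ meets $X$, so (a) holds.

**Trees.** Draw an edge $i\to j$ whenever $j\in\Gamma_i$ and $\kappa_{ij}:=s_i(\{j\})>\kappa_i$. A *tree* consists of at most $r$ such edges, directed away from a root, and its atoms must form a set $C$ of at least $w$ parties. It *applies* to $x$ if $C$ has more than $w$ parties or $x(C)\ne0$.

Its certificate is $\bigotimes_{i\to j}\chi_{i,\{j\}}$, with rates $\kappa_{ij}$. A set $B$ that contains the root and is not excluded must contain $C$. If $B$ has at most $w$ parties, then $B=C$. So (a) holds whenever the tree applies.

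**Packing.** Assign a weight $\pi(x,o)\ge0$ to each pair of an outcome $x$ and a star or tree $o$ that applies to it. Maximise the total weight $M$ subject to these constraints:

- each outcome $x$ carries weight at most $\mu(x)$;
- the star at $i$ carries weight at most $\kappa_i$;
- the trees containing $i\to j$ carry total weight at most $\kappa_{ij}$.

Call an outcome, star or edge *tight* if its constraint holds with equality. Tight outcomes have total measure at most $M$. Tight stars and edges have total rate at most $rM$. We claim that $M\gtrsim\epsilon^2$.

Call $x$ *free* if it is not tight and $|x|\le L$. If there is no free outcome, the claim follows from (2). Otherwise, maximality implies that a non-tight star, or a tree without tight edges, applies to no free outcome.

Let $Z$ be the set of atoms whose stars are not tight. Every free $x$ vanishes on each atom of $Z$. For $i\notin Z$, let $K_i$ be the set of atoms reachable from $i$ along non-tight edges without entering $Z$. We choose a set $C_i\ni i$ for every atom as follows.

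- If $i\in Z$, put $C_i=\{i\}$.
- If $K_i$ has at least $w$ parties, grow a tree from $i$ along non-tight edges inside $K_i$ until it first has at least $w$ parties. Let $C_i$ be its set of atoms. This tree has at most $r$ edges and applies to no free outcome. So $C_i$ has exactly $w$ parties, and $x(C_i)=0$ for all free $x$.
- Otherwise put $C_i=K_i$.

These sets cover all parties and have at most $w$ parties each. Since $\psi$ is $\epsilon$-far, Fact 4 gives
$$\mu\{x:\ x(C_i)\ne0\text{ for some }i\}\ge c_r\epsilon^2. \tag{5}$$
Let $\mathcal X$ be the set of free outcomes in this event. Only sets of the third kind can be responsible for them. We show that
$$\sum_{x\in\mathcal X}\|P_x\phi^{\otimes r}\|^2\lesssim M+n\tau^2. \tag{6}$$

For $l\notin Z$, let $A_l$ be the set of heads of the non-tight edges leaving $l$, and let $Q_l=Q_{l,A_l}$. Fact 8(a) gives
$$\|(\nu_l-Q_l)\phi\|^2\lesssim\kappa_l+\sum_{j\in\Gamma_l\setminus A_l}s_l(\{j\}).$$
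Each summand on the right is at most $\kappa_l$ or is the rate of a tight edge. The star at $l$ is tight, so $\sum_{l\notin Z}\|(\nu_l-Q_l)\phi\|^2\lesssim M$.

For each $x\in\mathcal X$, choose $i$ of the third kind with $x(K_i)\ne0$, and then $l\in K_i$ with $x(l)\ne0$. Let a hat denote the sum of an operator over the $r$ copies. The operator $\hat\nu_l$ commutes with $P_x$ and is at least $1$ on its range. Hence
$$\|P_x\phi^{\otimes r}\|\le\|P_x(\hat\nu_l-\hat Q_l)\phi^{\otimes r}\|+\|P_x\hat Q_l\phi^{\otimes r}\| .$$
By orthogonality of the $P_x$, the squares of the first terms sum to $O(M)$.

For the second terms, let $K'=K_i\cup\bigcup_{j\in K_i}A_j$. This set has $O(1)$ atoms, and $K'\setminus K_i\subseteq Z$. Therefore $x(K')=x(K_i)\ne0$.

Let $P'$ project onto all outcomes with $x(K')\ne0$. Since $Q_l$ acts within $K'$, the operator $\hat Q_l$ commutes with the cyclic shift of $K'$, and hence with $P'$. The outcomes assigned to a fixed pair $(i,l)$ thus contribute at most
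$$\|\hat Q_l\|^2\,\|P'\phi^{\otimes r}\|^2\lesssim\tau^2 .$$
There are $O(n)$ such pairs, which proves (6).

The contraction $E^{\otimes r}$ commutes with every $P_x$. By (2), replacing $\phi$ with $\psi$ in (6) adds at most $2rc\epsilon^2$. Combining (1), (2), (5) and (6), we find
$$c_r\epsilon^2\lesssim M+c\epsilon^2 .$$
For small $c$ this gives $M\gtrsim\epsilon^2$, as claimed.

**The rule.** There are at most $(r^2+1)n$ stars and edges. Remove the weight of every star or tree that involves a rate below $M/(2(r^2+1)n)$. This loses at most $M/2$.

Given $x$, output the root and certificate of $o$ with probability $\pi(x,o)/\mu(x)$. Property (a) was checked above. Property (b) follows from the definition of edges and the removal step. Property (c) follows from the packing constraints. ∎

### 2.6 Proof of Lemma 11

We need a way to certify that a vector has a small symmetric part. The following fact is proved in Appendix A.3. A superscript $(l)$ indicates action on copy $l$.

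> **Fact 12.** Let $B\ni i$ have at most $w$ atoms, and let $Y_1,\dots,Y_m\in\mathcal H^{\otimes m}$ satisfy $\nu_i^{(l)}Y_l=Y_l$. Put $D_I=\sum_l(\partial^I)^{(l)}Y_l$. Then
> $$\Big\|\Pi_B\sum_lY_l\Big\|^2\lesssim m^w\sum_{I:\ i\in\operatorname{supp}I\subseteq B}\|D_I\|^2 .$$

We make all the $D_I$ small at once by successive corrections, each using fresh copies.

**Construction.** Split the $m$ copies into layers $h=0,\dots,g$. Layer $0$ has size $m_0=\lceil1/\tau\rceil$, and each later layer has size $m_h=\lceil CL^r\rceil$ for a large constant $C$. Define
$$\mathcal S_hy=\frac1{m_h}\sum_{l=1}^{m_h}\psi^{\otimes(l-1)}\otimes Ey\otimes\psi^{\otimes(m_h-l)}=\langle\phi|y\rangle\,\psi^{\otimes m_h}+\mathcal S_h'y .$$
The vector $\mathcal S'_hy$ is orthogonal to $\psi^{\otimes m_h}$, and $\|\mathcal S_h'y\|^2\le\|Ey\|^2/m_h$.

Fix $i$, and let $(\xi_I)_{I\in\mathcal I_i}$ be the dual basis to $(z^I\phi)_{I\in\mathcal I_i}$ within their span. Its Gram matrix is the inverse of theirs, so Fact 8(b) gives
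$$\Big\|\sum_Iq_I\otimes\xi_I\Big\|^2\lesssim\sum_IL^{w-|I|}\|q_I\|^2$$
for vectors $q_I$ in any Hilbert space. Starting from $y_0=y\in\nu_i\mathcal H$, put
$$q_I^h=\mathcal S_h'\,\partial^Iy_h,\qquad y_{h+1}=-\sum_{I\in\mathcal I_i}q_I^h\otimes\xi_I .$$
Here $y_h$ lives on layers $0,\dots,h-1$ and one further factor $\nu_i\mathcal H$. Operators and bras applied to $y_h$ act on that last factor.

Filling unused layers with copies of $\psi$, define
$$\mathcal L_iy=\sum_{h=0}^g\mathcal S_hy_h,\qquad \mathcal A_iy=\sum_{h=1}^g\langle\phi|y_h,\qquad \mathcal B_iy=\sum_{h=0}^g\mathcal S_h'y_h .$$
This is a decomposition of the required form. Every term of $\mathcal A_iy$ and $\mathcal B_iy$ is orthogonal to $\psi^{\otimes m_0}$ on layer $0$.

**Norm bounds.** For $1\le l\le w$,
$$\sum_{I\in\mathcal I_i,\ |I|=l}\|E\partial^Iy\|^2=\Big\langle y\Big|\binom{N-1}{l-1}e^{-2(N-l)/L}\Big|y\Big\rangle\lesssim L^{l-1}\|y\|^2 .$$
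It follows that $\|y_{h+1}\|^2\lesssim L^r\|y_h\|^2/m_h$. For large $C$ we obtain
$$\frac{\|y_h\|^2}{m_h}\le4^{-h}\tau\|y\|^2,\qquad \|y_h\|^2\lesssim4^{-h}\|y\|^2,\qquad \sum_I\|q_I^h\|^2\lesssim4^{-h}\|y\|^2. \tag{7}$$
The first inequality gives $\|\mathcal B_i\|^2\lesssim\tau$.

To bound $\mathcal A_i$, write $u_i=v_i+Q\phi$ with $Q=Q_{i,\Gamma_i}$. Duality of the two bases gives
$$\langle\phi|y_{h+1}=\langle v_i|y_{h+1}-\mathcal S_h'Q^\dagger y_h .$$
By (7), this has squared norm $\lesssim4^{-h}(\kappa_i+\tau^2)\|y\|^2$. Summing over $h$ proves (a).

For (b), take any vectors $y^{[i]}$ with $\nu_iy^{[i]}=y^{[i]}$. Applying Cauchy–Schwarz to each coordinate in the configuration basis gives
$$\Big\|E\sum_iy^{[i]}\Big\|^2\le\|Ne^{-2N/L}\|\sum_i\|y^{[i]}\|^2\le L\sum_i\|y^{[i]}\|^2 .$$
Apply this in each layer, use (7), and sum over $h$.

**Symmetric part.** Write $\mathcal L_iy=\sum_lY_l$, where $Y_l$ is the summand in which the last factor of $Ey_h$ occupies copy $l$. Since $\partial^IE=e^{-|I|/L}E\partial^I$, we have
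$$e^{|I|/L}D_I=\sum_{h=0}^g\mathcal S_h\partial^Iy_h=\sum_{h=0}^g\big(\langle z^I\phi|y_h+q_I^h\big)=\langle z^I\phi|y\rangle\,\psi^{\otimes m}+q_I^g .$$
The sum telescopes because $\langle z^I\phi|y_{h+1}=-q_I^h$.

If $y\perp V_i(B)$, the first term vanishes whenever $\operatorname{supp}I\subseteq B$. Fact 12 and (7) then give $\|\Pi_B\mathcal L_iy\|\lesssim m^{w/2}2^{-g}\|y\|$. Taking $g=O(\log(n/\epsilon))$ proves (c). The number of copies is
$$m=O\big(\tau^{-1}+L^r\log(n/\epsilon)\big)=O(\tau^{-1}\log n).\qquad∎$$

## 3 Concluding Remarks

We have determined the exponent of $n$ in the copy complexity of testing every entanglement depth of a pure state. The separation of Jones and Montanaro compares the two ends of a hierarchy whose exponents are $0,\frac12,\frac23,\frac34,\dots$. For each fixed depth, the dependence on the precision is $1/\epsilon^2$, and the bounds match up to a factor of $\log n$.

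We have not removed that factor for $w\ge3$. Our results also do not close the logarithmic gap at $w=n-1$ discussed in [JM24].

The tester for $w\ge3$ measures many copies jointly, and we make no claim about its running time. It is natural to ask whether the exponent $1-1/w$ can be reached by measuring a bounded number of copies at a time, as it can for $w=2$. A tolerant version of the problem, in which states close to depth $w$ must also be accepted, is another direction.

## A Additional Proofs

### A.1 Proof of Fact 4

Let $\eta$ be the probability in the statement.

**Level sets.** Let $s\in\mathbb Z_p^n$ be a linear combination of indicator vectors of members of $\mathcal C$, and let $S=\{j:s_j=a\}$ for some $a\in\mathbb Z_p$. The global shift fixes $\psi^{\otimes p}$, so the unitary $U=\prod_jT_j^{s_j-a}$ satisfies
$$|\langle\psi^{\otimes p}|U|\psi^{\otimes p}\rangle|\ge1-2\eta .$$
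Let $A$ project the first copy onto $\psi$. The left side is at most $\|A\cdot UAU^\dagger\|$. These two projectors share exactly the registers of $S$ in the first copy, and the Schmidt decomposition shows that their product has norm $\lambda_{\max}(S)$. Hence $\lambda_{\max}(S)\ge1-2\eta$.

**Small distances.** Let $\mathcal D\subseteq\mathcal C$ have $d=d(\mathcal D)\le1/(512p)$. We show that $d\le16p\eta$.

Write the closest product state over the cells of $\mathcal D$ as $\bigotimes|0\rangle$. By optimality, $\psi$ has no component in which exactly one cell is excited.

Choose $a$ uniformly, and let $s$ be a uniformly random combination of members of $\mathcal D$. Any two cells are separated by $S$ with probability at least $1/2p$. Let subscripts $00,01,10,11$ indicate which sides of $S:S^c$ contain an excited cell. Then $\mathbb E\|\psi_{11}\|^2\ge d/2p$.

For each $S$ there is a vector $y$, product across $S:S^c$, with $\|\psi-y\|^2\le\min\{2\eta,d\}$. It satisfies $\|y_{00}\|\ge\frac12$ and $\|y_{01}\|,\|y_{10}\|\le2\sqrt d$. Productness gives $\|y_{11}\|\|y_{00}\|=\|y_{01}\|\|y_{10}\|$, so $\|y_{11}\|\le8d$. Therefore $d/2p\le4\eta+128d^2$, which yields $d\le16p\eta$.

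**Adding one set.** Let $C\in\mathcal C$, and let $\psi'$ attain $d(\mathcal D)$. Then $\psi'$ is within trace distance $\sqrt{d(\mathcal D)}+\sqrt{2\eta}$ of a state that is product across $C:C^c$. A closest such state is obtained by taking a top Schmidt component in each cell of $\mathcal D$. Hence
$$\sqrt{d(\mathcal D\cup\{C\})}\le2\sqrt{d(\mathcal D)}+\sqrt{2\eta}.$$
If $d(\mathcal D)\le16p\eta$, this gives $d(\mathcal D\cup\{C\})\le81p\eta$.

When $81p\eta\le1/(512p)$, the previous step improves this to $16p\eta$. Induction from the empty family then gives $d(\mathcal C)\le16p\eta$. For larger $\eta$ the fact follows from $d(\mathcal C)\le1$. ∎

### A.2 Proof of Fact 8

Let $\omega$ be the normalisation of $\langle0|_i\phi$, whose squared norm is at least $\frac12$. If $I$ consists of a label $b$ on $i$ and a configuration $J$ on the other atoms, then $z^I\phi$ is a fixed multiple of $|b\rangle\otimes z^J\omega$. It therefore suffices to work with the vectors $z^J\omega$, and to tensor all maps with the identity on $b$. In this proof, configurations avoid $i$ and have size at most $r$.

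We have $\sum_{|I|=h}z^I\partial^I=\binom Nh$ and $\|N^hE^2\|\lesssim L^h$. So for $h\le r$, any atom $j$ and any nonempty set of atoms $A$,
$$\sum_{|I|=h}\|\partial^I\omega\|^2\lesssim L^h,\qquad \sum_{\operatorname{supp}I=A}\|\partial^I\omega\|^2\lesssim\tau,\qquad \sum_{|I|=h}\|\partial^I\nu_j\omega\|^2\lesssim\tau L^h. \tag{8}$$

**Coordinates.** Put $\beta_I=\langle\omega|z^I|\omega\rangle$. Let $\sqcup$ denote the union of configurations with disjoint supports. Define numbers $\beta'_I$ and vectors $\gamma_I$ by
$$\sum_{I=I'\sqcup I''}\beta'_{I'}\beta_{I''}=\delta_{I,\emptyset},\qquad \gamma_I=\sum_{I=I'\sqcup I''}\overline{\beta'_{I'}}\;\partial^{I''}\omega .$$
Then $\gamma_\emptyset=\omega$, and $\gamma_I\perp\omega$ for $I\ne\emptyset$.

Each $\beta'_I$ is a signed sum of $O(1)$ products of $\beta$'s over decompositions of $I$, and $|\beta_I|\le\|\partial^I\omega\|$. Hence the first two bounds in (8) also hold with $\beta'_I$ or $\gamma_I$ in place of $\partial^I\omega$.

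For $f=\sum_Jf_Jz^J$, define
$$f^{(J)}=\sum_If_{J\sqcup I}\,z^I,\qquad \alpha_J=\langle\omega|f^{(J)}|\omega\rangle=\sum_If_{J\sqcup I}\,\beta_I .$$
Inverting this triangular relation gives
$$f_J=\sum_I\alpha_{J\sqcup I}\,\beta'_I,\qquad (f^{(J)})^\dagger\omega=\sum_I\overline{\alpha_{J\sqcup I}}\;\gamma_I. \tag{9}$$
Only configurations with $|I|\le r-|J|$ occur, so Cauchy–Schwarz yields
$$\sum_JL^{|J|}|f_J|^2\lesssim L^r\|\alpha\|^2. \tag{10}$$

**The Gram matrix.** Introduce one variable for each pair of an atom and a nonzero label. View vectors as polynomials of degree at most one in the variables of each atom. Give all polynomials the inner product in which monomials are orthogonal and the monomial with multi-index $\mathbf m$ has squared norm $\mathbf m!$. Write $\times$ for the ordinary product of polynomials.

The Newman–Shapiro identity [NS66] (see also [Rez93]) states that, for all polynomials $f$ and $y$,
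$$\|f\times y\|^2=\sum_{\mathbf m}\frac1{\mathbf m!}\,\big\|\overline{(\partial^{\mathbf m}f)}(\partial)\,y\big\|^2 .$$
Here the bar conjugates coefficients, and the variables are then replaced by derivatives. For our $f$ and for $y=\omega$ or $y=\nu_j\omega$, the right side is $\sum_J\|(f^{(J)})^\dagger y\|^2$. By (9),
$$\|f\times\omega\|^2=\|\alpha\|^2+\langle\alpha|W|\alpha\rangle,\qquad\text{where }\ \langle\alpha|W|\alpha\rangle=\sum_J\Big\|\sum_{I\ne\emptyset}\overline{\alpha_{J\sqcup I}}\,\gamma_I\Big\|^2 .$$

The physical vector $f\omega$ is obtained from $f\times\omega$ by deleting the monomials of degree two in some atom. Let $f_{[j]}$ be the part of $f$ that involves atom $j$. The part of $f\times\omega$ of degree two in $j$ is $f_{[j]}\times\nu_j\omega$. By the identity, the third bound in (8), and (10), the deleted part has squared norm at most
$$\sum_j\|f_{[j]}\times\nu_j\omega\|^2\lesssim\tau\sum_JL^{|J|}|f_J|^2\lesssim c\,\|\alpha\|^2 .$$

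Let $e_J$ be the vector $f\omega$ whose coordinates $\alpha$ form the $J$-th standard basis vector. For small $c$, the Gram matrix $G$ of the $e_J$ satisfies
$$\tfrac12(1+W)\le G\le1+W. \tag{11}$$
Define $t(f\omega)=\alpha$, and let $t$ vanish on the orthogonal complement of these vectors. Then $\|t\|\le\sqrt2$.

Part (b) follows from (10). The spans in part (a) agree because the change of coordinates is triangular with respect to inclusion. If $\alpha$ is supported within $O(1)$ atoms, (9) shows that the coefficient vector of $f$ has norm $O(\|\alpha\|)$. For each of the $O(1)$ possible supports $A$, the operator $\sum_{\operatorname{supp}J=A}f_Jz^J$ has norm equal to that of its coefficient vector. The same holds with the label on $i$ included, which completes (a).

**Part (c).** Write $y=\sum\alpha_{J_1,\dots,J_r}\,e_{J_1}\otimes\dots\otimes e_{J_r}$. Call a tuple *admissible* if all its supports lie in one set of at most $r$ atoms that meets $X$. Only admissible tuples occur in $y$, and shrinking the configurations preserves admissibility.

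There are $O(Ln^{r-1})$ admissible tuples of supports. Summing over admissible tuples in which no $I_a$ is empty, we therefore get
$$\sum\prod_a\|\gamma_{I_a}\|^2\lesssim Ln^{r-1}\tau^r\le L^r\tau\le1 .$$
Cauchy–Schwarz now gives $\langle\alpha|W^{\otimes r}|\alpha\rangle\lesssim\|\alpha\|^2\lesssim\|t^{(1)}y\|^2$.

By (11), $\|y\|^2\le\langle\alpha|(1+W)^{\otimes r}|\alpha\rangle$. Every term in the expansion other than $W^{\otimes r}$ has the identity in some position $a$. Again by (11), such a term contributes at most $2^{r-1}\|t^{(a)}y\|^2$. This proves (c). ∎

### A.3 Proof of Fact 12

Make the space $\mathcal H_B$ of subsystem $B$ into a commutative algebra by setting $|I\rangle\cdot|J\rangle=z^I|J\rangle$. Its unit is $|\emptyset\rangle$, and the multiplication map has norm at most $2^{w/2}$.

Write $a\in\mathcal H_B$ as $a_0|\emptyset\rangle+a_+$, where $a_+\perp|\emptyset\rangle$. Since $B$ has at most $w$ atoms, $(\nu_ia)\cdot a_+^w=0$. Therefore
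$$a_0^w\,\nu_ia=\Big[(\nu_ia)\cdot\sum_{h=0}^{w-1}a_0^{w-1-h}(-a_+)^h\Big]\cdot a .$$
The bracket is homogeneous of degree $w$ in $a$. It equals $Ta^{\otimes w}$ for a linear map $T$ of norm $O(1)$ whose range involves only configurations containing $i$.

Use this identity in copy $l$ of $\langle a^{\otimes m}|Y_l\rangle$, where the inner product is taken only over the copies of $B$. Summing over $l$ and writing $Y=\sum_lY_l$, we get
$$\big\langle a^{\otimes(m+w)}\big|\,Y\otimes|\emptyset\rangle^{\otimes w}\big\rangle=\Big\langle a^{\otimes(m+w)}\Big|\sum_ID_I\otimes T^\dagger|I\rangle\Big\rangle .$$
Tensor powers span the symmetric subspace. So the two vectors paired with $a^{\otimes(m+w)}$ have the same projection onto the symmetric subspace of $m+w$ copies of $B$. Computed from the right side, this projection has squared norm $\lesssim\sum_I\|D_I\|^2$.

For the left side, suppose $v$ is symmetric on $l$ copies of $B$. The symmetrisation of $v\otimes|\emptyset\rangle$ has squared norm
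$$\frac1{l+1}\Big(\|v\|^2+\sum_{j=1}^l\big\|\langle\emptyset|^{(j)}v\big\|^2\Big)\ge\frac{\|v\|^2}{l+1}.$$
Applying this $w$ times, starting from $v=\Pi_BY$, shows that the projection has squared norm at least $(m+w)^{-w}\|\Pi_BY\|^2$. Comparing the two bounds proves the fact. ∎
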